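# Exact Conditions for Weak Recoverability of Sparse Signals with General Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Trzasko and Manduca proposed to explain the success of nonconvex sparse reconstruction through weak recoverability. They bounded the measure of the residual signals that a restricted isometry hypothesis fails to exclude by the $S$-th power of a constant, where $S$ is the sparsity. In this work, the optimal base of that exponential is determined for every concave prior and every amplitude distribution, and the boundary between vanishing and full measure is located. The same is done for the set of signals whose recovery can fail, which the residual measure does not control. The main tool identifies, to within two units of the order, which vectors can be annihilated by a matrix with a given restricted isometry constant. The resulting conditions pass the optimal conditions for uniform recovery. With uniformly distributed amplitudes, $\ell_{1/2}$-minimization recovers all but an exponentially small fraction of signals when $\delta_{2S}\le0.92$, whereas uniform recovery ends at $0.8576$. For the $\ell_\sigma$ prior with small $\sigma$, the required gap $1-\delta_{2S}$ falls from order $\sigma$ to order $\sigma^3\ln^3(1/\sigma)$.

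**Keywords:** Compressed Sensing, Concave Priors, Restricted Isometry Property, Weak Recoverability, Large Deviations.

## I. INTRODUCTION

A signal $f\in\mathbb R^N$ with at most $S$ nonzero entries can often be reconstructed from far fewer than $N$ linear measurements $\Phi f$ [1], [2]. Searching directly for the sparsest consistent signal is intractable in general, so one solves

$$\min_u\ \sum_i\rho(u_i)\quad\text{s.t.}\quad\Phi u=\Phi f. \tag{1}$$

Throughout, the prior $\rho$ is even, vanishes at zero, is positive elsewhere, and is concave on $[0,\infty)$. A signal is *recovered* if it is the unique global minimizer of (1). The choice $\rho(x)=|x|$ gives $\ell_1$-minimization. Common nonconvex choices [3]–[5] are the allometric ($0<\sigma\le1$), log, Laplace and Geman priors,

$$|x|^\sigma,\qquad \ln\Big(1+\frac{|x|}{\sigma}\Big),\qquad 1-e^{-|x|/\sigma},\qquad \frac{|x|}{|x|+\sigma}. \tag{2}$$

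Most analyses of (1) under the restricted isometry property (RIP) ask that every sparse signal be recovered. Optimal conditions of this kind are due to Cai and Zhang [6] for $\ell_1$, and to Zhang and Li [7] for allometric priors, where they match the counterexamples of Davies and Gribonval [8]. Li, Chen, Ge and Yang [9] recently treated a two-parameter family whose bound approaches that of [7] in a limit. Woodworth and Chartrand [10] obtain recovery by tuning the prior to the particular linear system. Thresholds for typical signals are known for Gaussian matrices (see, e.g., [11]), but they rely on the randomness of the matrix.

Trzasko and Manduca [12] asked what the RIP alone implies if a set of small measure may be ignored. Their main theorem is an upper bound on the measure of the viable residual signals. Evaluating it numerically, they observed a nearly binary partition of parameter space, whose boundary relaxes as $\sigma\to0$. Their bound is one-sided, and it concerns residuals rather than the signals to be recovered.

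In this work, that bound is replaced by an exact result for both residuals and signals. Section II defines the two sets. Section III describes the null vectors of RIP matrices (Theorem 1), finds the RIP order needed by each individual signal up to an additive constant (Lemma 3), and derives the exact exponential rate and transition boundary (Theorem 2). Section IV evaluates the boundary for the priors in (2) and compares it with the optimal uniform conditions.

## II. WHAT DOES THE RESTRICTED ISOMETRY PROPERTY GUARANTEE?

### A. The Restricted Isometry Property

Fix an integer $r$ and $\delta\in(0,1)$. For a real matrix of any size, write $\Phi\in\mathrm{RIP}(r,\delta)$, or $\delta_r\le\delta$, if

$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2$$

for all $r$-sparse $u$ [1]. Set

$$\eta=\frac{1-\delta}{1+\delta},\qquad \omega=1-\eta=\frac{2\delta}{1+\delta}.$$

In terms of $G=\Phi^T\Phi/(1+\delta)$, the property reads

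$$\eta\|u\|_2^2\le u^TGu\le\|u\|_2^2\qquad(\|u\|_0\le r). \tag{3}$$

Every prior is subadditive, and is nondecreasing on $[0,\infty)$. Concavity also gives, for $s,k>0$, $y\ge0$ and $0\le x\le k$,

$$\min(y,1)\le\frac{\rho(sy)}{\rho(s)}\le\max(y,1),\qquad \rho(k)-\rho(k-x)\le\frac{x\rho(k)}{k}. \tag{4}$$

### B. Uniform Recoverability

For $t\ge4/3$, the condition $\delta_{tS}<\sqrt{1-1/t}$ guarantees $\ell_1$ recovery of all $S$-sparse signals, and the constant is optimal for large $S$ [6]. The guarantee passes to every concave prior [13]. It cannot be improved when $\rho'(0+)<\infty$, because such a prior is asymptotically linear on small vectors [14]. Uniform recovery with the log, Laplace and Geman priors therefore does not relax as $\sigma\to0$.

For allometric priors, the optimal condition of order $2S$ is [7], [8]

$$\delta_{2S}<\frac{\zeta}{2-\sigma-\zeta},\qquad\text{where}\quad \frac\sigma2\zeta^{2/\sigma}+\zeta=1-\frac\sigma2,\quad\zeta>0. \tag{5}$$

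This bound is approximately $0.8576$ at $\sigma=1/2$. Its distance from one is of order $\sigma$ as $\sigma\to0$.

### C. Weak Recoverability

Let $T_0=\{1,\dots,S\}$, and pad vectors in $\mathbb R^S$ with zeros as needed. If $f$ is supported on $T_0$ and $f-h$ is a competitor in (1) of no greater cost, then

$$\Phi h=0,\qquad \sum_{i\notin T_0}\rho(h_i)\le\sum_{i\in T_0}\rho(h_i). \tag{6}$$

Two subsets of $\mathbb R^S$ describe what the RIP fails to exclude.

- The set $\Lambda_{\rm res}$ of *viable residuals* consists of all $h_{T_0}$ such that $h\neq0$ satisfies (6) for some $\Phi\in\mathrm{RIP}(r,\delta)$.
- The set $\Lambda_{\rm sig}$ of *vulnerable signals* consists of all $f$ that are not recovered for some $\Phi\in\mathrm{RIP}(r,\delta)$.

Taking $f=h_{T_0}$ shows that $\Lambda_{\rm res}\subset\Lambda_{\rm sig}$. A signal outside $\Lambda_{\rm sig}$ is recovered for every matrix in $\mathrm{RIP}(r,\delta)$, wherever its entries are placed and whatever their signs. Both sets are countable unions of projections of Borel sets, so they are measurable for every completed probability measure.

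For $r=2M\ge2S$, the analysis in [5], [12] deduces from (6) that

$$\sum_{i\in T_0}\Big[\rho(h_i)-\frac MS\,\rho\Big(\frac{1-\delta}{\delta}\sqrt{\frac S{2M}}\;h_i\Big)\Big]\ge0. \tag{7}$$

Theorem 1 of [12] bounds the uniform measure of the solutions of (7) in a cube, and hence that of $\Lambda_{\rm res}$, by the $S$-th power of a computable constant. Much is already lost in passing to (7). If $M=S$ and $\delta\ge\sqrt2-1$, every vector satisfies (7), whatever the prior. The sets $\Lambda_{\rm res}$ and $\Lambda_{\rm sig}$ are therefore studied directly. *Weak recoverability* will mean that the relevant measure decays exponentially in $S$.

## III. EXACT CONDITIONS FOR WEAK RECOVERABILITY

### A. Identifying the Null Vectors of RIP Matrices

Several earlier ideas enter here. Averaging RIP inequalities over sparse vectors with a prescribed mean comes from [6], [15], and counterexamples with a one-dimensional null space come from [8]. The least RIP constant compatible with a null vector in a descent cone is studied through upper and lower bounds in [16]. Convex duality has been used to find extremal RIP operators in low-rank recovery [17]. The additional step below is to compare two sparse random vectors with the same diagonal covariance. This yields a condition that separates over coordinates and has a matching converse.

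The first lemma supplies these random vectors. Related extremal problems for pairwise independent variables are treated in [18].

**Lemma 1:** Let $\mu\ge0$ be an integer, and let $\pi\in[0,1]^N$ satisfy $\sum_i\pi_i\le\mu$. There is a random $\xi\in\{0,1\}^N$, always having at most $\mu+2$ ones, such that $\mathbb E\xi_i=\pi_i$ and $\mathbb E\xi_i\xi_j=\pi_i\pi_j$ for $i\ne j$.

*Proof:* Let $q(x)$ be an affine function plus $x^THx$, where $H$ is symmetric with zero diagonal. By the separating hyperplane theorem, it suffices to find, for each such $q$, a binary vector with at most $\mu+2$ ones at which $q$ is at least $q(\pi)$.

It may be assumed that $\pi$ maximizes $q$ on $\{x\in[0,1]^N:\sum_i x_i\le\mu\}$ and has the fewest fractional coordinates among maximizers. If it has none, the claim holds. Otherwise $\sum_i\pi_i=\mu$. Indeed, if this constraint were slack, $q$ would be constant along a fractional coordinate, which could then be lowered to zero.

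Freeze the integer coordinates, and reduce $N$ and $\mu$ accordingly. Now $0<\pi_i<1$ for all $i$, so $N\ge\mu+1$. Optimality gives $c\ge0$ such that

$$q(\pi+x)=q(\pi)+c\,\mathbf 1^Tx+x^THx\quad\text{for all }x,\qquad x^THx\le0\quad\text{if }\mathbf 1^Tx=0. \tag{8}$$

Testing differences of coordinate vectors shows that $H_{ij}\ge0$. If $N=\mu+1$, then $q(\mathbf 1)\ge q(\pi)$ and the claim holds. Assume $N\ge\mu+2$.

Put $v_i=\pi_i(1-\pi_i)$ and $V=\sum_iv_i$. Since $\pi-v$ is feasible, (8) gives $v^THv\le cV$.

By dependent rounding [19], there is a random binary vector $\xi'$ with exactly $\mu$ ones, mean $\pi$, and nonpositive pairwise covariances. Its covariance matrix $C$ has diagonal $v$ and satisfies $C\mathbf 1=0$. Thus $2\operatorname{diag}(v)-C$ is diagonally dominant and positive semidefinite. With $\Pi=I-v\mathbf 1^T/V$, the matrix

$$\Pi\,(2\operatorname{diag}(v)-C)\,\Pi^T=2\operatorname{diag}(v)-2vv^T/V-C$$

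is positive semidefinite and annihilates $\mathbf 1$. Applying (8) to its eigenvectors, and to those of $C$, gives

$$-2c\le-2v^THv/V\le\operatorname{tr}(HC)\le0.$$

Let $\xi''$ indicate two coordinates chosen uniformly among the zeros of $\xi'$. Since $\mathbb E[\xi''\mid\xi']=2(\mathbf 1-\xi')/(N-\mu)$,

$$\mathbb E\,q(\xi'+\xi'')-q(\pi)=\big[2c+\operatorname{tr}(HC)\big]-\frac{4\operatorname{tr}(HC)}{N-\mu}+\mathbb E\,\xi''^TH\xi''\ge0.$$

Some realization of $\xi'+\xi''$ is the required vector. ∎

For $\gamma\in[0,1]$ and $y\in\mathbb R$, define

$$\psi_\gamma(y)=\inf\Big\{\frac{Y-\eta X}{\omega}+(1-\gamma)\frac{m^2}{X}+\gamma\frac{n^2}{Y}\Big\}, \tag{9}$$

where the infimum is over real $m,n,X,Y$ with

$$X>m^2,\quad Y>n^2,\quad m-n=\omega y,\quad X-Y=\omega y(m+n). \tag{10}$$

This is a convex program, and its constraints imply $X-m^2=Y-n^2$.

Lagrange duality will be used in the following form [20, Thm. 28.2]. Suppose a convex program on an open convex domain has finite value and a feasible point that satisfies its non-affine inequality constraints strictly. Then there are multipliers for which the infimum of the Lagrangian equals that value.

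**Lemma 2:** The function $\psi_\gamma$ is even, vanishes at zero, and has the following properties.

(a) $\psi_\gamma(y)+\eta y^2$ lies in $[0,1]$ and is a nondecreasing concave function of $y^2$.

(b) With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$,

$$\psi_\gamma(y)=\max_{\substack{0\le a\le1\\ Q-P=(\eta+\omega a)y}}\Big\{\omega y(Q+P)-\Big(\frac{Q^2}{a}-1+\gamma\Big)_+-\Big(\frac{P^2}{1-a}-\gamma\Big)_+\Big\}. \tag{11}$$

(c) $\psi_\gamma(y)\le\bar\psi(y):=\min\{\omega|y|,\,1-\eta y^2\}\le\omega$, and $\psi_0(y)\ge\min\{\omega y^2,\,1-\eta y^2\}$.

*Proof:* Parameterize (10) by $m=x+y$, $n=x+\eta y$, $X=m^2+v$, $Y=n^2+v$, with $x\in\mathbb R$ and $v>0$. Then

$$(Y-\eta X)/\omega=x^2+v-\eta y^2. \tag{12}$$

Evenness and $\psi_\gamma(y)+\eta y^2\ge0$ follow. Taking $x=0$ and $v\to0$ gives the upper bound in (a) and $\psi_\gamma(0)=0$. For $y\ne0$, the substitution $x=yx'$, $v=y^2v'$ expresses $\psi_\gamma(y)+\eta y^2$ as an infimum of nondecreasing affine functions of $y^2$. This proves (a).

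For (b), regard $\{X>m^2,\ Y>n^2\}$ as the domain. Attach multipliers $-\ell$ and $d/\omega$ to the two equalities in (10). Write $d=\eta+\omega a$, $Q=(\ell+dy)/2$ and $P=(\ell-dy)/2$. The Lagrangian is

$$\omega y(Q+P)+\Big[aX+(1-\gamma)\frac{m^2}X-2Qm\Big]+\Big[(1-a)Y+\gamma\frac{n^2}Y+2Pn\Big].$$

Its infimum is $-\infty$ unless $0\le a\le1$. In the first bracket, fix $\pi=m^2/X\in[0,1)$ and minimize over $X$ and the sign of $m$. The result is $\pi(1-\gamma-Q^2/a)$, whose infimum over $\pi$ is $-(Q^2/a-1+\gamma)_+$. The second bracket is analogous, and duality gives (11).

For (c), if $0<\omega|y|<2$, take $m=-n=\omega y/2$ and $X=Y=\omega|y|/2$ in (9) to get $\psi_\gamma(y)\le\omega|y|$. The rest of the upper bound follows from (a). For the lower bound, take $a=1$, $Q=y$, $P=0$ in (11). ∎

For $h\in\mathbb R^N$, let

$$\Gamma(h)=\sup_{s>0,\ 0\le\gamma\le1}\ \sum_i\psi_\gamma(h_i/s).$$

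**Theorem 1:** Let $h\ne0$ and $r\ge3$.

(a) If $\Phi h=0$ for some $\Phi\in\mathrm{RIP}(r,\delta)$, then $\Gamma(h)\ge r-2$.

(b) If $\Gamma(h)>r$, then $h$ spans the null space of some $(N-1)\times N$ matrix in $\mathrm{RIP}(r,\delta)$.

*Proof:* (a) Let $(m_i,n_i,X_i,Y_i)$ satisfy (10) with $y=h_i$ for each $i$, and suppose that

$$\sum_i m_i^2/X_i\le r-2,\qquad\sum_i n_i^2/Y_i\le r-2. \tag{13}$$

Put $v_i=X_i-m_i^2=Y_i-n_i^2$. Apply Lemma 1 with $\pi_i=m_i^2/X_i$. Set $u_i=\xi_iX_i/m_i$ if $m_i\neq0$, and $u_i=0$ otherwise. Then $u$ is $r$-sparse, and $\mathbb E\,uu^T$ agrees with $mm^T+\operatorname{diag}(v)$ except for the missing diagonal entries $v_i$ where $m_i=0$.

Hence $mm^T+\operatorname{diag}(v)$ is a nonnegative combination of outer products of $r$-sparse vectors. The same holds for $nn^T+\operatorname{diag}(v)$. Since $\Phi(m-n)=\omega\Phi h=0$, (3) gives

$$\eta\sum_iX_i\le m^TGm+\sum_iv_iG_{ii}=n^TGn+\sum_iv_iG_{ii}\le\sum_iY_i.$$

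The convex program minimizing $\sum_i(Y_i-\eta X_i)/\omega$ subject to (10) and (13) therefore has nonnegative value. The inequalities (13) are strict when all $v_i$ are large. By duality there are $\alpha,\beta\ge0$ such that, under (10) alone,

$$\sum_i\Big[\frac{Y_i-\eta X_i}\omega+\alpha\frac{m_i^2}{X_i}+\beta\frac{n_i^2}{Y_i}\Big]\ge(\alpha+\beta)(r-2).$$

If $\alpha=\beta=0$, then (12) would give $-\eta\|h\|_2^2\ge0$, which is false. Put $s=\sqrt{\alpha+\beta}$ and $\gamma=\beta/s^2$. Dividing by $s^2$, rescaling the variables, and minimizing in each coordinate gives $\sum_i\psi_\gamma(h_i/s)\ge r-2$.

(b) Rescale $h$ so that $\sum_i\psi_\gamma(h_i)>r$ for some $\gamma$. Let $(a_i,Q_i,P_i)$ attain (11) at $y=h_i$. The nonnegative numbers

$$A=(1-\gamma)r+\sum_i\Big(\frac{Q_i^2}{a_i}-1+\gamma\Big)_+,\qquad B=\gamma r+\sum_i\Big(\frac{P_i^2}{1-a_i}-\gamma\Big)_+$$

satisfy $A+B<\omega(Q+P)^Th$. Increase both so that they are positive and equality holds. Any $r$ of the numbers $Q_i^2/a_i$ sum to at most $A$, and any $r$ of the numbers $P_i^2/(1-a_i)$ sum to at most $B$. By the Cauchy–Schwarz inequality, every $r$-sparse $u$ satisfies

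$$(Q^Tu)^2\le A\sum_ia_iu_i^2,\qquad(P^Tu)^2\le B\sum_i(1-a_i)u_i^2. \tag{14}$$

Let $c=\omega Q^Th-A=B-\omega P^Th$, and define

$$K=\frac{A\,PP^T+c\,(PQ^T+QP^T)-B\,QQ^T}{AB+c^2},\qquad G=\operatorname{diag}(\eta+\omega a_i)+\omega K.$$

Substituting $\omega Q^Th=A+c$ and $\omega P^Th=B-c$ gives $\omega Kh=P-Q$. The constraint in (11) then gives $Gh=0$. Furthermore,

$$K=-\frac{QQ^T}A+\frac{(AP+cQ)(AP+cQ)^T}{A(AB+c^2)}=\frac{PP^T}B-\frac{(cP-BQ)(cP-BQ)^T}{B(AB+c^2)}.$$

These two expressions and (14) imply (3).

The first expression also shows that $G$ is a positive definite matrix minus a matrix of rank at most one. It thus has at least $N-1$ positive eigenvalues, and the remaining eigenvalue is zero because $Gh=0$. Factoring $(1+\delta)G=\Phi^T\Phi$ completes the proof. ∎

### B. The Critical Order of an Individual Signal

For $\theta=(s,\gamma)\in(0,\infty)\times[0,1]$, let

$$\lambda_\theta=\sup_{y>0}\frac{\psi_\gamma(y)}{\rho(sy)}.$$

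This is the largest contribution to $\Gamma$ that an off-support entry can make per unit of prior cost. Lemma 2 and (4) give

$$0\le\lambda_\theta\le\omega/\rho(s),\qquad\lambda_{(s,0)}=\omega/\rho(s). \tag{15}$$

Here nonnegativity follows from $\psi_\gamma(y)\ge-\eta y^2$ as $y\to0$, and the equality follows from $\psi_0(1)=\omega$. Define the even functions

$$w^{\rm res}_\theta(k)=\lambda_\theta\rho(k)+\psi_\gamma(k/s),$$

$$w^{\rm sig}_\theta(k)=\sup_{x\in\mathbb R}\big\{\lambda_\theta[\rho(k)-\rho(k-x)]+\psi_\gamma(x/s)\big\}.$$

Taking $x=0$ and $x=k$ shows that $w_\theta^{\rm sig}\ge\max(0,w_\theta^{\rm res})$. From now on, a statement without a label applies to both the residual and the signal case. For $z\in\mathbb R^S$, put

$$R(z)=\sup_\theta\sum_{i=1}^Sw_\theta(z_i).$$

**Lemma 3:** If $r\ge\max(S,3)$, then

$$\{z:R(z)>r+1\}\ \subset\ \Lambda\ \subset\ \{z:R(z)\ge r-2\}.$$

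*Proof:* A vector $z$ lies in $\Lambda_{\rm sig}$ exactly when some nonzero null vector $h$ of a matrix in $\mathrm{RIP}(r,\delta)$ satisfies

$$\sum_{i\notin T_0}\rho(h_i)\le D:=\sum_{i\in T_0}[\rho(z_i)-\rho(z_i-h_i)]. \tag{16}$$

The same holds for $\Lambda_{\rm res}$, with the additional requirement $h_{T_0}=z$. For such an $h$ and any $\theta$,

$$\sum_i\psi_\gamma(h_i/s)\le\sum_{i\in T_0}\psi_\gamma(h_i/s)+\lambda_\theta D\le R(z).$$

Theorem 1(a) gives $R(z)\ge r-2$.

Conversely, suppose $R(z)>r+1$. Choose $\theta$ and $h_{T_0}$, with $h_{T_0}=z$ in the residual case, such that

$$\sum_{i\in T_0}\psi_\gamma(h_i/s)+\lambda_\theta D>r+1.$$

Since $\psi_\gamma<1$ and $r\ge S$, both $\lambda_\theta$ and $D$ are positive. Choose $y>0$ with $\psi_\gamma(y)>0$ so that the inequality persists with $\psi_\gamma(y)/\rho(sy)$ in place of $\lambda_\theta$. Append $\lceil D/\rho(sy)\rceil-1$ entries equal to $sy$. The resulting $h$ satisfies (16), and $\sum_i\psi_\gamma(h_i/s)>r+1-\psi_\gamma(y)>r$. Theorem 1(b) supplies the matrix. ∎

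### C. Determining the Measure of Viable Residuals and Vulnerable Signals

The next lemma controls the supremum over $\theta$. Recall that the positive variation of a function $F$ is the supremum of $\sum_j(F(x_{j+1})-F(x_j))_+$ over finite increasing sequences.

**Lemma 4:** For every $\theta$, one has $w_\theta(0)=0$ and $w_\theta\le2/\eta$. The positive variation of $w_\theta$ on $[0,\infty)$ is at most $14/\eta$.

*Proof:* The value at zero follows from the definition of $\lambda_\theta$. Put $U=2/\eta$, $\tilde\rho(y)=\lambda_\theta\rho(sy)$ and $W(z)=w_\theta(sz)$ for $z\ge0$. Consider

$$\tilde\rho(z)-\tilde\rho(z-y)+\psi_\gamma(y). \tag{17}$$

Its value at $y=z$ is $W^{\rm res}(z)$, and its supremum over $y$ is $W^{\rm sig}(z)$. Replacing $y$ by $|y|$ cannot decrease it. For $y\ge0$, subadditivity, (4), (15) and Lemma 2 bound it by

$$\max(y,1)+1-\eta y^2. \tag{18}$$

This quantity is at most $U$, and it is negative for $y\ge U$. Thus $W\le U$, and the supremum may be restricted to $0\le y\le U$.

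Let $0\le z<z'\le U$ and $0\le y\le U$. In (17), replace $(z,y)$ by $(z',y')$ with $y'=y+z'-z$. By Lemma 2(a), the value falls by at most $\eta(y'^2-y^2)\le6(z'-z)$. In both cases, therefore, $W(z)+6z$ is nondecreasing on $[0,U]$. The positive variation of $W$ there is at most $W(U)+6U\le7U$.

It remains to show that $W$ is nonincreasing on $[U,\infty)$. In the signal case, (17) is nonincreasing in $z$ for each $y\in[0,U]$, by concavity. In the residual case, $\tilde\rho$ has slope at most $1$, and $\psi_\gamma(z)+\eta z^2$ has slope at most $2/z$ by Lemma 2(a). The slope of $W$ is then at most $1+2/z-2\eta z<0$. ∎

Let $\mathbb P$ be the law of a vector $z\in\mathbb R^S$ with independent and identically distributed (i.i.d.) entries, and let $k=|z_1|$. The setting of [12] is $k\sim\mathcal U(0,\epsilon)$. Define

$$t^*=\sup_\theta\mathbb E\,w_\theta(k),\qquad b(t)=\sup_\theta\ \inf_{\tau\ge0}\ \mathbb E\,e^{\tau(w_\theta(k)-t)}. \tag{19}$$

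These depend on $\rho$, $\delta$ and the law of $k$, but on no dimension. The function $b$ is nonincreasing.

**Theorem 2:** Fix a concave prior, an amplitude law and $\delta\in(0,1)$. Let $r\ge\max(S,3)$.

(a) *Exact rate.* If $S\to\infty$ and $r/S\to t$, then

$$b(t+)\le\liminf\mathbb P(\Lambda)^{1/S}\le\limsup\mathbb P(\Lambda)^{1/S}\le b(t-).$$

In particular, $\mathbb P(\Lambda)^{1/S}\to b(t)$ for all but countably many $t$.

(b) *Finite sparsity.* For every $S$ and $x>0$,

$$r\ge S(t^*_{\rm sig}+x)+2\ \Longrightarrow\ \mathbb P(\Lambda_{\rm res})\le\mathbb P(\Lambda_{\rm sig})\le2e^{-\eta^2x^2S/400},$$

$$r\le S(t^*_{\rm sig}-x)-1\ \Longrightarrow\ \mathbb P(\Lambda_{\rm sig})\ge1-2e^{-\eta^2x^2S/400}.$$

(c) *Binary partition.* Let $S\to\infty$ and $r/S\to t$. If $t<t^*$, then $\mathbb P(\Lambda)\to1$. If $t>t^*$, then $\mathbb P(\Lambda)\to0$ exponentially. For this last assertion in the residual case, assume that $k$ is bounded and almost surely positive.

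*Proof:* (a) Cramér's theorem [21, Sec. 2.2] states that, for i.i.d. variables $Z_i$ bounded above,

$$\mathbb P\Big(\sum_{i\le S}Z_i\ge St'\Big)^{1/S}\to\inf_{\tau\ge0}\mathbb E\,e^{\tau(Z_1-t')}.$$

Fix $t'>t$ and $\theta$, and take $Z_i=w_\theta(z_i)$. By Lemma 3, this event is contained in $\Lambda$ for large $S$. Taking the supremum over $\theta$ and letting $t'\downarrow t$ gives the lower bound.

For the upper bound, fix $0<t'<t''<t$ and $\varepsilon>0$. Choose $\tau_0>0$ with $e^{-\tau_0(t''-t')}\le\varepsilon$. Each $\theta$ admits a $\tau\ge0$ with

$$\mathbb E\,e^{\tau(w_\theta(k)-t')}\le\min\{1,\,b(t')+\varepsilon\}.$$

Put $g_\theta=\exp\big(\min(\tau,\tau_0)(w_\theta-t'')\big)$. Then $\mathbb E\,g_\theta(k)\le b(t')+\varepsilon$. This is immediate if $\tau\le\tau_0$. Otherwise, Jensen's inequality gives $\mathbb E\,e^{\tau_0(w_\theta(k)-t')}\le1$, so that $\mathbb E\,g_\theta(k)\le\varepsilon$.

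By Lemma 4, the nonnegative functions $g_\theta$ have suprema and total variations on $[0,\infty)$ bounded by a constant $V$ independent of $\theta$. Let $\varepsilon'=\varepsilon/(V+1)$. Partition $[0,\infty)$ into finitely many cells, each either a single point or an interval of probability at most $\varepsilon'$. On each cell, replace $g_\theta$ by its supremum, rounded up to a multiple of $\varepsilon'$. This produces a finite number $J$ of distinct functions $\hat g\ge g_\theta$, each with $\mathbb E\,\hat g(k)\le b(t')+2\varepsilon$.

For large $S$, Lemma 3 shows that every $z\in\Lambda$ has $\sum_iw_\theta(z_i)\ge St''$ for some $\theta$. Hence $\prod_i\hat g(|z_i|)\ge1$ for one of the $J$ functions. Markov's inequality gives

$$\mathbb P(\Lambda)\le J\,(b(t')+2\varepsilon)^S.$$

Take $S$-th roots, and let $S\to\infty$, $\varepsilon\downarrow0$ and $t'\uparrow t$.

(b) Let $D_S$ be the uniform distance between the empirical distribution function of the $|z_i|$ and that of $k$. Since $w_\theta^{\rm sig}\ge0$, Lemma 4 bounds its total variation by $28/\eta$. Writing it as a difference of monotone functions and integrating over their level sets gives

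$$\big|R_{\rm sig}(z)/S-t^*_{\rm sig}\big|\le28D_S/\eta.$$

Both claims follow from Lemma 3 and the Dvoretzky–Kiefer–Wolfowitz–Massart inequality $\mathbb P(D_S>y)\le2e^{-2Sy^2}$ [22].

(c) If $t<t^*$, choose $\theta$ with $\mathbb E\,w_\theta(k)>t$ and apply the law of large numbers and Lemma 3. If $t>t^*$, the signal case follows from (b).

For the residual case, fix $t'\in(t^*,t)$. By (18) with $y=k/s$ and dominated convergence, there is $s_0>0$ such that $\mathbb E\,e^{w_\theta(k)-t'}\le1/2$ whenever $s\le s_0$. For $s>s_0$, the variables $w_\theta(k)$ lie in the fixed interval $[-\eta\|k\|_\infty^2/s_0^2,\ 2/\eta]$ and have mean at most $t^*$. Hoeffding's lemma [23] then bounds $\inf_\tau\mathbb E\,e^{\tau(w_\theta(k)-t')}$ by a constant less than one. Thus $b(t')<1$, and (a) applies. ∎

*Remark 1:* Part (a) gives the best possible base in a bound on viable residuals of the kind proved in [12]. Part (c) establishes a binary partition like the one observed there, with the true boundary $t=t^*$.

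*Remark 2:* As in [12], the sets depend on the RIP constant and not on a particular matrix. The recovery guarantee holds simultaneously for all RIP matrices, while the matrix in the converse depends on the signal. No claim is made that a single matrix fails on most signals when $t<t^*_{\rm sig}$.

## IV. EXAMPLES OF EXACT RELAXATION TRENDS

The following bounds remove the parameter $\gamma$.

**Lemma 5:** For $k\ge0$, $\theta=(s,\gamma)$ and $z=k/s$,

$$w^{\rm sig}_\theta(k)\le\max_{0\le y\le z}\Big\{\omega\,\frac{\rho(k)-\rho(k-sy)}{\rho(s)}+\bar\psi(y)\Big\}, \tag{20}$$

$$w^{\rm res}_{(s,0)}(k)\ge\omega\,\frac{\rho(k)}{\rho(s)}+\min\{\omega z^2,\,1-\eta z^2\}. \tag{21}$$

*Proof:* Lemma 2(c) and (15) give (21), and they bound (17) by the right side of (20) when $0\le y\le z$. It remains to show that (17) is at most $\tilde\rho(z)+\bar\psi(z)$ when $y>z$.

For $z\ge1$, this holds because $\bar\psi$ decreases on $[1,\infty)$. For $z<1$, the function $\min\{\omega y,\tilde\rho(y)\}$ is concave on $[0,\infty)$, vanishes at zero, and dominates $\psi_\gamma$. Its subadditivity gives $\psi_\gamma(y)\le\tilde\rho(y-z)+\omega z$, as required. ∎

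For the $\ell_1$ prior with $\delta\ge1/2$ and $k>0$ almost surely, one obtains $t^*_{\rm sig}=1+\omega^2/(4\eta)=1/(1-\delta^2)$. The upper bound is (20). The lower bound follows from (17) with $\gamma=0$, $y=\omega/(2\eta)\ge1$ and $s\to0$. This is exactly the uniform boundary of [6], so the gains below are due to nonconvexity.

**Corollary 1:** Suppose $\rho_\sigma(x)/\rho_\sigma(x')\to1$ as $\sigma\to0$ for all $x,x'>0$, as holds for every family in (2). For any amplitude law and any $\delta<1$,

$$\limsup_{\sigma\to0}t^*_{\rm sig}\le2\omega<2.$$

Thus $\delta_{2S}\le\delta$ gives weak recoverability for all $\sigma$ below a positive value that does not depend on $S$, $N$ or $\Phi$.

*Proof:* Fix $0<k_0<k_1$ and put $s_0=k_0\min(\omega,\eta)/2$. Let $k\in[k_0,k_1]$. If $s\ge s_0$, then (20) is at most $\omega\rho_\sigma(k_1)/\rho_\sigma(s_0)+\omega$, which tends to $2\omega$.

If $s<s_0$, then (4) bounds (20) by $\sup_{y\ge0}\{cy+\bar\psi(y)\}$, where $c=s_0\rho_\sigma(k_0)/(k_0\rho_\sigma(s_0))$. For small $\sigma$ one has $c\le\min(\omega,\eta)$. The supremum is then attained at $y=1$ and is at most $2\omega$.

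By Lemma 4, the other amplitudes contribute at most $(2/\eta)\,\mathbb P(0<k<k_0\text{ or }k>k_1)$ to the mean. Let $k_0\to0$ and $k_1\to\infty$. ∎

In the remaining examples $k\sim\mathcal U(0,1)$, as in the examples of [12].

**Corollary 2:** Let $\rho(x)=|x|^\sigma$.

(a) For $\sigma=1/2$, one has $t^*_{\rm sig}\le1.987$ at $\delta=0.92$, and $t^*_{\rm res}\ge2.02$ at $\delta=0.93$.

(b) Put $\ell=\sigma\ln(1/\sigma)$. For all sufficiently small $\sigma$, one has $t^*_{\rm sig}<2$ at $\eta=7\ell^3$, and $t^*_{\rm res}>2$ at $\eta=\ell^3/2$.

*Proof:* The right side of (20) is a function $\overline W(z)$ of $z=k/s$ alone, and $z$ is uniform on $[0,L]$ with $L=1/s$. For $z\le1$, the maximum in (20) occurs at $y=z$. By (4),

$$\overline W(z)\le\max_{0\le y\le z}\{\omega z^{\sigma-1}y+1-\eta y^2\}\le1+\frac{\omega^2z^{2\sigma-2}}{4\eta}. \tag{22}$$

For $L\ge1$, the mean of $\omega z^\sigma+\bar\psi(z)$ is $E(L,\frac12+\frac\eta6)$, and the mean of the right side of (21) is $E(L,\frac23)$, where

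$$E(L,c)=1+\frac{\omega L^\sigma}{1+\sigma}-\frac{\eta L^2}3-\frac cL.$$

(a) At $\delta=0.92$, $\eta=1/24$ and $\omega=23/24$. Let $1\le z\le6$, $0\le y\le z$ and $x=z-y$. Then

$$\bar\psi(y)-\bar\psi(z)\le\eta x(12-x)\le16\eta\sqrt x\le\omega\sqrt x.$$

Hence $\overline W(z)=\omega\sqrt z+\bar\psi(z)$ on $[0,6]$. Also $\overline W<1.92$ for $z\le1$ and, by (22), for $z\ge6$. For $1\le L\le6$, the mean of $\overline W$ is

$$1+\frac{23}{36}\sqrt L-\frac{L^2}{72}-\frac{73}{144L}.$$

This function is concave. At $L=5.5$, its value is below $1.9861$ and its derivative lies in $(0,0.0002)$. It is therefore at most $1.987$ on $[1,6]$, and the same bound on the mean follows for every $L>0$.

At $\delta=0.93$, $\eta=7/193$ and $E(6,\frac23)>2.027$.

(b) Let $\eta=7\ell^3$ and $Z=(3\eta)^{-1/2}$, so that $Z^\sigma=1+(\frac32+o(1))\ell$. For $z\ge Z$ and small $\sigma$, (22) gives $\overline W(z)\le1+\frac34Z^{2\sigma}<1.8$.

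For $1\le z\le Z$, the first maximum in (22) occurs at $y=z$, since $2\eta z^2\le2/3\le\omega z^\sigma$. Thus $\overline W(z)\le\omega z^\sigma+\bar\psi(z)$ on $[0,Z]$. Its mean is at most $3/2$ if $L\le1$. If $1\le L\le Z$, the arithmetic–geometric mean inequality bounds the mean by

$$1+Z^\sigma-\frac{\eta L^2}3-\frac1{2L}\le1+Z^\sigma-\Big(\frac{9\eta}{16}\Big)^{1/3}=2+\Big[\frac32-\Big(\frac{63}{16}\Big)^{1/3}+o(1)\Big]\ell<2.$$

For $L>Z$, average this bound with $1.8$. Hence $t^*_{\rm sig}<2$.

If $\eta=\ell^3/2$, then $E(1/\ell,\frac23)=2+(\frac16+o(1))\ell>2$. ∎

At order $2S$, the transition for $\ell_{1/2}$ therefore lies between $\delta=0.92$ and $\delta=0.93$, for both residuals and signals. At the same order, the measure bound of [12] is uninformative beyond $0.4143$, and the optimal uniform condition (5) ends at $0.8576$. Since $\eta\le1-\delta\le2\eta$, part (b) shows that the critical gap $1-\delta$ has exact order $\sigma^3\ln^3(1/\sigma)$, against order $\sigma$ in (5).

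**Corollary 3:** For the Laplace and Geman priors,

$$t^*_{\rm sig}\le2+\frac{\sigma}{2\eta},\qquad t^*_{\rm res}\le2+\frac{3\sigma^2}{4\eta}.$$

If $\sigma\le1/2$ and $\eta\le1/32$, then also $t^*_{\rm sig}\ge\sigma/(256\eta)$.

*Proof:* Both priors satisfy $x/(x+\sigma)\le\rho(x)\le\min(1,x/\sigma)$ for $x\ge0$, so $1/\rho(s)\le1+\sigma/s$. The difference $\rho(k)-\rho(k-sy)$ in (20) is at most $1$. By (4), it is also at most $sy/\max(k,\sigma)$. Hence

$$w_\theta^{\rm sig}(k)\le2+\sup_y\Big\{\frac{\sigma y}{\max(k,\sigma)}-\eta y^2\Big\}=2+\frac{\sigma^2}{4\eta\max(k,\sigma)^2}.$$

Integration gives the first bound. The second follows by maximizing over $s$ in $\mathbb E\,w_\theta^{\rm res}(k)\le2+\sigma/s-\eta/(3s^2)$.

For the lower bound, take $\gamma=0$ and $s=32\eta\sigma\le\sigma$. If $\sigma\le k\le2\sigma$, then (21) is at least $1/(128\eta)-1/(256\eta)$. This interval has probability $\sigma$, and $w_\theta^{\rm sig}\ge0$ elsewhere. ∎

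For fixed $t>2$, the critical gap $1-\delta$ for signals thus has exact order $\sigma$ under these two priors, although their uniform threshold never moves from that of $\ell_1$. The corollary also shows why both sets are needed. When $\sigma^2\ll1-\delta\ll\sigma$, the viable residuals have exponentially small measure, yet all but an exponentially small fraction of signals are vulnerable.

## V. SUMMARY

The null vectors of RIP matrices were characterized to within two units of the order. This determines, up to an additive constant, the RIP order that any individual signal requires under any concave prior. The measure bound of [12] was thereby replaced by an exact exponential rate and an exact transition boundary, both for viable residuals and for the signals whose recovery can fail. For the standard nonconvex priors with small $\sigma$, the boundary lies strictly beyond the optimal uniform conditions. The results concern global minimizers and noiseless data. The corresponding boundary for a single matrix fixed before the signal is drawn remains to be determined.
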